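# Optimal Query-Independent Distortion for Fixed-Dimensional Encodings in Multi-Vector Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

A Fixed-Dimensional Encoding (FDE) replaces the MaxSim score of multi-vector retrieval by one inner product. AC-FDE bounds the resulting in-bucket distortion, independently of the query, by about $2(1-1/n)$ for buckets of at most $n$ tokens. Once two tokens collide, this bound is at least $1$ in every dimension. We give a new in-bucket aggregation whose query-independent distortion with $D$ coordinates per bucket is $O(n^{1/4}/\log D)$, and we prove that this rate is optimal. It follows that documents of $m$ tokens can be encoded with additive error $\epsilon$ in dimension $\exp\big(O(\epsilon^{-2}\log(1+\epsilon m^{1/4}))\big)$, which improves MUVERA's $\exp(O(\epsilon^{-2}\log m))$. For $2\le m\le\epsilon^{-2}$ we prove a matching lower bound against all encodings, including data-dependent ones. In this range the optimal dimension is $\exp(\Theta(m^{1/4}/\epsilon))$.

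## 1 Introduction

Multi-vector models such as ColBERT [16] keep one vector per token. They compare a query with a document through the **MaxSim score**, which matches every query token to its best document token. Because the score is nonlinear, it cannot be handed directly to an inner-product index.

MUVERA [8] addresses this by hashing tokens into buckets and averaging the document tokens in each bucket. AC-FDE [1] splits the error of this encoding in two. Its Theorem 4.1 bounds the loss from looking only inside the query's bucket. Its Theorem 4.2, on which its repetition selection rests, bounds the loss from averaging by a **query-independent** function of bucket occupancy. That bound does not improve with the dimension, and it is small only if no two document tokens collide. Accuracy must therefore come from finer hashing, which costs dimension $m^{O(1/\epsilon^2)}$.

We show that most of this work is better done inside the bucket. First, we replace the bucket average by a **nonlinear aggregation** whose distortion tends to zero and grows only as the fourth root of the occupancy. Second, we let each bucket keep a **list** of nearby tokens, so that fewer hash bits suffice. Third, we prove a **lower bound** showing that no encoding can improve the fourth root.

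**Contribution.** The main result is Theorem 4.2, an optimal replacement for the query-independent bound of [1]. Theorems 5.1 and 5.2 give its consequences for the dimension $D$ and prove optimality. Table 1 compares them with the best earlier bounds that we know. The lower bounds of [14; 15] require $m\ge\epsilon^{-2}$ or larger. Our two bounds agree up to absolute constants in the exponent throughout the remaining range. They do not agree when $m\gg\epsilon^{-2}$.

| Tokens $m$ | Earlier lower bound [14] | Earlier upper bound [8] | This paper |
|---|---|---|---|
| $2\le m\le\epsilon^{-2}$ | none | $O(\epsilon^{-2}\log m)$ | $\Theta(m^{1/4}/\epsilon)$ |
| $m=2\epsilon^{-2}$ | $\Omega(\epsilon^{-1})$ | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $\Theta(\epsilon^{-3/2})$ |
| $m=\epsilon^{-4}$ | $\Omega(\epsilon^{-1}\log\frac1\epsilon)$ | $O(\epsilon^{-2}\log\frac1\epsilon)$ | $\Omega(\epsilon^{-3/2})$ and $O(\epsilon^{-2})$ |

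Table 1: Bounds on $\log D$ for additive error $\epsilon$. MUVERA's bound is given in the form quoted in [14, Theorem 3].

## 2 Preliminaries

Logarithms are natural unless a base is shown, $\iota=\sqrt{-1}$, and $|x|$ is the Euclidean norm of a vector or tensor. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

### 2.1 Multi-vector Retrieval

Queries $Q$ and documents $P$ are finite nonempty sets of unit vectors in $\mathbb R^d$. We write
$$h_S(x)=\max_{p\in S}\langle p,x\rangle,\qquad \mathrm{MaxSim}(Q,P)=\sum_{q\in Q}h_P(q).$$
Errors are measured on $\mathrm{MaxSim}(Q,P)/|Q|$, which lies in $[-1,1]$.

### 2.2 Fixed-Dimensional Encodings and the AC-FDE Bound

An FDE has $R$ repetitions. Repetition $i$ has a map $\phi_i$ from the unit sphere to $B$ buckets, and each bucket receives $d_{\rm proj}$ coordinates. The usual choice is SimHash [5], which records the signs of $k$ independent Gaussian projections, so that $B=2^k$.

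For a document $P$, each bucket $b$ is assigned a nonempty *list* $S_{i,b}\subseteq P$. In [1] the list consists of the tokens hashed to $b$, or to the nearest occupied bucket if there are none. The occupancy and the repetition-wise proxy are
$$d_i^{\max}(P)=\max_b|S_{i,b}|,\qquad \overline{\mathrm{MaxSim}}_i(Q,P)=\sum_{q\in Q}h_{S_{i,\phi_i(q)}}(q).$$
Our proxy uses exact similarities, while that of [1] uses randomly projected ones. With projection error $\epsilon_{\rm JL}$, Theorem 4.2 of [1] bounds the gap between its normalized proxy and its expected FDE score by
$$2(1+\epsilon_{\rm JL})\big(1-1/d_i^{\max}(P)\big).\tag{1}$$
A constant gap is inherent in averaging. If a list holds two orthogonal tokens and the query equals one of them, the maximum is $1$ and the average is $1/2$. A vanishing bound for general lists therefore needs a different aggregation.

## 3 Method Overview

We encode query tokens by random Fourier features [18]. The next theorem supplies the document coefficients. Throughout, $g$ denotes a standard Gaussian vector.

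**Theorem 3.1 (Bucket weights).** *There is an absolute constant $C_0$ with the following property. For every integer $\ell\ge1$ and every finite nonempty set $S$ of unit vectors in $\mathbb R^d$, there is a measurable $W_S:\mathbb R^d\to\mathbb C$ with $|W_S|\le16e^{9\ell}$ such that, for all unit vectors $q$,*
$$\Big|\,\mathbb E\,\mathrm{Re}\big[W_S(g)\,e^{\iota\sqrt{6\ell}\langle g,q\rangle}\big]-h_S(q)\Big|\le\frac{C_0\,\mathrm{diam}(S)\,|S|^{1/4}}{\ell}+2e^{-\ell}.$$

Appendix A contains the proof. The fourth root is the result of taking two square roots. Testing whether one of $n$ similarities passes a threshold by a margin $\epsilon$ takes a polynomial of degree $O(\sqrt n)$ in $n$ one-dimensional functions, so the test has Fourier mass $e^{O(\sqrt n)}$. Gaussian smoothing at scale $\epsilon$ damps the frequency $\xi$ by $e^{-\epsilon^2|\xi|^2/2}$. Only frequencies of size $O(n^{1/4}/\epsilon)$ survive.

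> **Algorithm 1: Construction of the encoding**
>
> **Input:** maps $\phi_1,\dots,\phi_R$, lists $S_{i,b}$, an integer $\ell$, and an even $d_{\rm proj}$.
>
> **Stage 1:** Draw standard Gaussian vectors $g_{i,a}$ for $i\le R$ and $a\le d_{\rm proj}/2$, independently of each other and of the input.
>
> **Stage 2:** Let $\psi_i(q)=\big(\cos(\sqrt{6\ell}\langle g_{i,a},q\rangle),\ \sin(\sqrt{6\ell}\langle g_{i,a},q\rangle)\big)_a$. Block $b$ of $F_i(Q)$ is $\sum_{q\in Q:\phi_i(q)=b}\psi_i(q)$.
>
> **Stage 3:** Block $b$ of $F_i(P)$ is $\frac2{d_{\rm proj}}\big(\mathrm{Re}\,W_{S_{i,b}}(g_{i,a}),\ -\mathrm{Im}\,W_{S_{i,b}}(g_{i,a})\big)_a$.

The score is
$$\mathrm{FDE}(Q,P)=\frac1{R|Q|}\sum_{i=1}^R\langle F_i(Q),F_i(P)\rangle .$$
Once the normalization is moved into the query vector, this is one inner product in dimension $RBd_{\rm proj}$.

## 4 Distortion of the Encoding

As in [1], we first compare MaxSim with the proxy (§4.1) and then compare the proxy with the encoded score (§4.2).

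### 4.1 A Proxy Score with Lists

**Theorem 4.1.** *Let $1\le s\le m$ and $|P|\le m$, and let $\phi_i$ be SimHash with $k$ bits. Let $S_{i,b}$ consist of the $\min\{s,|P|\}$ tokens whose signatures are closest to $b$ in Hamming distance, with any fixed rule for ties. Then, for every $Q$,*
$$0\le\mathbb E_{\phi_i}\frac{\mathrm{MaxSim}(Q,P)-\overline{\mathrm{MaxSim}}_i(Q,P)}{|Q|}\le5\sqrt{\frac{\log(2m/s)}k}.$$

The proof, in Appendix B, adapts that of [1, Theorem 4.1]. Lists replace $\log m$ by $\log(2m/s)$.

### 4.2 Query-Independent Distortion Bound

Define the document-side quantity
$$\Delta_i(P)=\max_b\ \mathrm{diam}(S_{i,b})\,|S_{i,b}|^{1/4}\ \le\ 2\,d_i^{\max}(P)^{1/4}.$$

**Theorem 4.2 (Main theorem).** *Fix $Q$, $P$, any maps $\phi_1,\dots,\phi_R$, and any lists. Let $\ell\ge1$ be an integer and let $\delta\in(0,1)$. If $R\,d_{\rm proj}\ge2^{10}e^{20\ell}\log(2/\delta)$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
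$$\left|\frac1R\sum_{i=1}^R\frac{\overline{\mathrm{MaxSim}}_i(Q,P)}{|Q|}-\mathrm{FDE}(Q,P)\right|\le\frac{C_0}{\ell}\cdot\frac1R\sum_{i=1}^R\Delta_i(P)+3e^{-\ell}.$$

The proof is in Appendix B. For one repetition and fixed $\delta$, the theorem replaces (1) by
$$O\!\left(\frac{d_i^{\max}(P)^{1/4}}{\log d_{\rm proj}}\right).$$
Neither the bound nor the condition on the dimension involves $Q$ or $d$.

**Remark 1.** The maps $\phi_i$ may be chosen after seeing the corpus, so the theorem covers the offline selection of [1]. Keeping the $R$ candidates with the smallest corpus average of $\Delta_i(P)$ minimizes the corpus average of the bound.

## 5 Dimensionality of the Encoding

Let $D(m,\epsilon,d)$ be the least $D$ for which there are maps $Q\mapsto a_Q\in\mathbb R^D$ and $P\mapsto b_P\in\mathbb R^D$ with
$$\big|\langle a_Q,b_P\rangle-\mathrm{MaxSim}(Q,P)/|Q|\big|\le\epsilon\tag{2}$$
for all queries $Q$ and all documents $P$ of at most $m$ tokens in $\mathbb R^d$.

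### 5.1 Upper Bound

**Theorem 5.1.** *Let $m\ge1$ and $\epsilon,\delta\in(0,1)$, and put*
$$\kappa=\epsilon^{-2}\log(1+\epsilon m^{1/4})\ \le\ m^{1/4}/\epsilon .$$
*There is a data-oblivious randomized encoding of dimension at most $e^{C\kappa}\log(2/\delta)$ that satisfies (2) with probability at least $1-\delta$ for each fixed pair $Q,P$ with $|P|\le m$. Moreover, $D(m,\epsilon,d)\le d\,e^{C\kappa}$.*

The proof is in Appendix C. For $m\ge2$ we always have $\kappa=O(\epsilon^{-2}\log m)$. As $\epsilon\to0$, we have $\kappa=o(\epsilon^{-2}\log m)$ whenever $m\le\epsilon^{-4-o(1)}$.

### 5.2 Lower Bound

**Theorem 5.2.** *Let $m\ge2$, $0<\epsilon\le c$ and $d\ge C\epsilon^{-2}\log m$. There is a finite collection of one-token queries and of documents with at most $m$ tokens in $\mathbb R^d$ such that any vectors in $\mathbb R^D$ satisfying (2) on this collection have*
$$\log D\ge c\,\frac{\min\{m,\epsilon^{-2}\}^{1/4}}{\epsilon}.$$

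The proof is in Appendix D. The vectors may depend on the whole collection. Combining the two theorems gives the following.

**Corollary 5.3.** *If $\epsilon\le c$, $2\le m\le\epsilon^{-2}$ and $C\epsilon^{-2}\log m\le d\le e^{1/\epsilon}$, then*
$$D(m,\epsilon,d)=\exp\big(\Theta(m^{1/4}/\epsilon)\big).$$

**Remark 2 (Theorem 4.2 is optimal).** Fix $n\ge2$. Suppose that, for all $\ell$, $\delta$ and $d$, some encoder with $e^{O(\ell)}\log(2/\delta)$ coordinates has error $a_n/\ell+O(e^{-\ell})$ with probability $1-\delta$ on a single bucket of at most $n$ tokens. The net argument of Appendix C then gives $\log D(n,\epsilon,d)=O(\ell+\log(nd/\epsilon))$ for $\epsilon=3a_n/\ell+O(e^{-\ell})$. Take $d=\lceil C\epsilon^{-2}\log n\rceil$ and let $\ell\to\infty$. Theorem 5.2 forces $a_n=\Omega(n^{1/4})$.

## 6 Related Work

**Single-vector encodings of MaxSim.** FDEs are due to MUVERA [8]. The proxy and the occupancy bound are due to AC-FDE [1]. Jayaram [14] proves $D\ge(\epsilon^2m)^{\Omega(1/\epsilon)}$ for $m\ge\epsilon^{-2}$. That paper also obtains dimension $m^{O(\log(1/\epsilon)/\epsilon)}$ for one-token queries when a root of the inner product may be taken, which is a different guarantee from (2). Jayaram, Lin, Mirrokni and Woodruff [15] prove $D\ge m^{c_\alpha/\epsilon^{2-2\alpha}}$ for fixed $\alpha\in(0,1)$, small $\epsilon$ and $m\ge\epsilon^{-A_\alpha}$. Theorem 5.1 shows that their threshold must satisfy $A_\alpha\ge4-8\alpha$.

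**Polynomial approximation and query complexity.** A fourth root also appears for Boolean formulas with shared inputs, in work of Childs, Kimmel and Kothari [6] and of Bun, Kothari and Thaler [4]. The idea of expanding an outer polynomial and approximating its terms to exponentially small error comes from Sherstov [20] and [4]. Our frequency cutoff is a Euclidean version of it. The recursion in Lemma A.2 is the success probability of the bounded-error search of Høyer, Mosca and de Wolf [12]. Lemma A.3 is a noisy binary search [9] with a repetition schedule familiar from phase estimation [10].

Our lower bound passes from rank to degree, as the pattern matrix method does [19], but it uses Hermite expansions. Its product measures are continuous analogues of the composed dual polynomials in [3]. Its last step is the Markov-inequality argument of Nisan and Szegedy [17].

## 7 Conclusion

The optimal query-independent distortion of a bucket of $n$ tokens decays as $n^{1/4}/\log D$. This determines the order of $\log D$ for single-vector approximation of MaxSim when $m\le\epsilon^{-2}$. We leave open whether Theorem 5.1 is tight for $\epsilon^{-2}\ll m\le\epsilon^{-4}$. The results concern worst-case dimension only. The constants are large, we give no efficient procedure for computing $W_S$, and we make no empirical claim.

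## A Proof of Theorem 3.1

We approximate $h_S$ by a power series with small coefficients and then convert the series into weights.

### A.1 A norm on power series

Pairings of complex tensors are bilinear. For a function $f$ on the closed unit ball of $\mathbb R^d$, let
$$\|f\|_*=\inf\Big\{\sum_{r\ge0}2^r|T_r|\ :\ f(x)=\sum_{r\ge0}\langle T_r,x^{\otimes r}\rangle\Big\}.$$
This norm is submultiplicative because $|T\otimes T'|=|T||T'|$. Taking real parts does not increase it. We may take the $T_r$ symmetric, since symmetrization does not increase $|T_r|$.

Define the Hermite tensors on $\mathbb R^N$ by $e^{\langle z,v\rangle-\langle z,z\rangle/2}=\sum_r\langle H_r(v),z^{\otimes r}\rangle/r!$. We use the following standard facts [13]. Every function $A$ with $\mathbb E|A(g)|^2<\infty$ has an orthogonal expansion $A=\sum_r\langle A_r,H_r\rangle$ with symmetric $A_r$, and
$$\mathbb E|A(g)|^2=\sum_r r!\,|A_r|^2,\qquad \mathbb E\big[A(g)e^{\langle z,g\rangle-\langle z,z\rangle/2}\big]=\sum_r\langle A_r,z^{\otimes r}\rangle\quad(z\in\mathbb C^N).\tag{3}$$
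For real $z$, the second expectation equals $\mathbb EA(g+z)$.

**Lemma A.1 (Gaussian mixtures).** *For $v\in\mathbb R^N$, let $f_v(x)=\sum_r\langle T_r(v),x^{\otimes r}\rangle$, where each $T_r$ is measurable, $|T_r(v)|\le b_r$, and $\sum_r2^rb_r<\infty$. Let $M:\mathbb R^d\to\mathbb R^N$ be linear, with operator norm $\|M\|$. Then $f(x)=\mathbb Ef_{g+Mx}(x)$ satisfies $\|f\|_*\le e^{2\|M\|^2}\sum_r2^rb_r$.*

*Proof.* Applying (3) to each entry of $T_r$ gives
$$\langle\mathbb ET_r(g+Mx),x^{\otimes r}\rangle=\sum_u\langle A_{r,u},x^{\otimes r}\otimes(Mx)^{\otimes u}\rangle,\qquad\sum_uu!\,|A_{r,u}|^2\le b_r^2.$$
The term indexed by $(r,u)$ has degree $r+u$ and a coefficient tensor of norm at most $\|M\|^u|A_{r,u}|$. By Cauchy–Schwarz, $\sum_u(2\|M\|)^u|A_{r,u}|\le b_re^{2\|M\|^2}$. Multiply by $2^r$ and sum over $r$. □

### A.2 A threshold test

**Lemma A.2.** *Let $S$ be a set of $n\ge1$ points in the unit ball, and let $t\in\mathbb R$ and $0<w\le1$. There is a function $\Gamma$ from the unit ball to $[0,1]$ with $\|\Gamma\|_*\le\exp(Cn^{1/4}/w)$ such that*

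- *$\Gamma(x)\le0.1$ if $h_S(x)\le t-w$;*
- *$\Gamma(x)\ge0.2$ if $t+w\le h_S(x)\le t+2w$.*

*Proof.* Let $L\ge0$ be the least integer with $9^L\ge n$, so that $3^{L/2}\le(9n)^{1/4}$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[\frac12,\frac52]$ and vanishes outside $[0,3]$. We build a function of $L+1$ vectors $x_0,\dots,x_L\in\mathbb R^d$. These will be noisy copies of $x$, with less noise at later levels.

**Step 1: Amplification.** For $0\le j\le L$ put
$$u_j=\frac1n\sum_{p\in S}\prod_{l=0}^j\chi\Big(\frac{\langle p,x_l\rangle-t}w\Big),$$
so that $1\ge u_0\ge\dots\ge u_L\ge0$. Define
$$a_0=1,\qquad\pi_j=a_ju_j,\qquad a_{j+1}=a_j(3-4\pi_j)^2,\qquad F=1-\prod_{j=0}^L(1-\pi_j).$$
If $\pi_j=\sin^2\theta$, then $0\le\pi_{j+1}\le\pi_j(3-4\pi_j)^2=\sin^23\theta$. By induction, $\pi_j\in[0,1]$ and $0\le a_j\le9^j$. Hence
$$0\le F\le\min\Big\{1,\sum_j9^ju_j\Big\}.\tag{4}$$

Suppose $u_L\ge1/n$. We claim that $\sum_j\pi_j\ge1/4$. Otherwise,
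$$a_L\ge9^L\prod_{j<L}\Big(1-\frac83\pi_j\Big)\ge\frac{9^L}3,$$
which gives $\pi_L\ge1/3$, a contradiction. Therefore
$$u_L\ge1/n\quad\Longrightarrow\quad F\ge1-e^{-1/4}>0.221.\tag{5}$$

**Step 2: Adding noise.** Put $\sigma_j=w/(10\sqrt{j+1})$. With independent standard Gaussian vectors $g_j$, let
$$\overline F(x)=\mathbb EF(x+\sigma_0g_0,\dots,x+\sigma_Lg_L)\in[0,1].$$
For each $p\in S$,
$$\Pr\big(|\sigma_j\langle p,g_j\rangle|>w/2\big)\le2e^{-12.5(j+1)}\le10^{-5(j+1)}.$$
If $h_S(x)\le t-w$, then $\mathbb Eu_j\le10^{-5(j+1)}$, and (4) gives $\overline F(x)\le10^{-4}$. If $t+w\le h_S(x)\le t+2w$, then with probability at least $1-10^{-4}$ all $L+1$ factors belonging to a fixed maximizing token equal $1$. In that case (5) applies, so $\overline F(x)\ge0.22$.

**Step 3: Fourier mass.** For a function of the form $\int e^{\iota\langle\xi,\cdot\rangle}d\mu(\xi)$, with $\mu$ a finite complex measure, let $\|\cdot\|_A$ be the total variation of $\mu$. This norm is submultiplicative. Each factor $\chi((\langle p,x_l\rangle-t)/w)$ has norm at most an absolute constant $C_\chi\ge1$, because $\widehat\chi$ is integrable.

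Fix $l$ and freeze $x_0,\dots,x_{l-1}$ at arbitrary values. We claim that, as a function of $x_l,\dots,x_L$,
$$\|F\|_A\le e^{C_1c_l},\qquad\text{where }c_l=(l+1)3^{L-l}.\tag{6}$$
The quantities $\pi_0,\dots,\pi_{l-1}\in[0,1]$ and $a_l\in[0,9^l]$ are now constants, and $\|u_j\|_A\le C_\chi^{j-l+1}$ for $j\ge l$. Thus $y_j=\log\max\{1,\|a_j\|_A\}$ satisfies
$$y_l\le l\log9,\qquad y_{j+1}\le3y_j+C(j-l+1).$$
Dividing by $3^{j+1-l}$ and summing gives $y_j\le C(l+1)3^{j-l}$. The same bound, with a larger $C$, holds for $\log\|1-\pi_j\|_A$. Summing over $l\le j\le L$ proves (6).

**Step 4: Removing high frequencies.** Let $\mathcal G_j$ be the operator that averages over the noise $\sigma_jg_j$ in the variable $x_j$. It multiplies the Fourier measure by $e^{-\sigma_j^2|\xi_j|^2/2}$. Let $\mathcal G_j'$ do the same and also restrict the measure to $|\xi_j|\le\tau_j$, where
$$\tau_j=\frac{\sqrt{2(C_1+10)c_j}}{\sigma_j}=\frac{C(j+1)3^{(L-j)/2}}w .$$
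Let $J\in\{0,\dots,L\}$ be the least index with $3^{L-J}\le w^{-2}$. Define
$$\Gamma_0(x)=\mathrm{Re}\,(\mathcal G_0\cdots\mathcal G_{J-1}\mathcal G'_J\cdots\mathcal G'_LF)(x,\dots,x).$$
By telescoping, $\overline F(x)-\Gamma_0(x)$ is the real part of
$$\sum_{l=J}^L\big(\mathcal G_0\cdots\mathcal G_{l-1}(\mathcal G_l-\mathcal G'_l)\mathcal G'_{l+1}\cdots\mathcal G'_LF\big)(x,\dots,x).$$
In the $l$th term, freeze $x_0,\dots,x_{l-1}$ and apply (6). The multiplier of $\mathcal G_l-\mathcal G_l'$ is at most $e^{-(C_1+10)c_l}$, and the later multipliers are at most $1$. The earlier operators only average over the frozen variables. So the term has modulus at most $e^{-10c_l}\le e^{-10(l+1)}$, and $|\overline F-\Gamma_0|\le10^{-4}$.

**Step 5: The norm of $\Gamma_0$.** For $v=(v_0,\dots,v_{J-1})$, let
$$f_v(x)=(\mathcal G'_J\cdots\mathcal G'_LF)(\sigma_0v_0,\dots,\sigma_{J-1}v_{J-1},x,\dots,x).$$
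Its Fourier measure has total variation at most $e^{C_1c_J}$ and is supported in $|\xi|\le\tau:=\sum_{j\ge J}\tau_j$. Expanding $e^{\iota\langle\xi,x\rangle}$ gives coefficient tensors of norm at most $b_r=e^{C_1c_J}\tau^r/r!$. They are continuous in $v$, because $F$ is a finite sum of products of continuous functions of the separate variables.

Now $\Gamma_0(x)=\mathrm{Re}\,\mathbb Ef_{g+Mx}(x)$ with $Mx=(x/\sigma_j)_{j<J}$. (If $J=0$, there is nothing to average.) Lemma A.1 gives
$$\log\|\Gamma_0\|_*\le2\sum_{j<J}\sigma_j^{-2}+C_1c_J+2\tau .$$
Each of the three terms is $O(3^{L/2}/w)$:

- The first is at most $CJ^2/w^2$. If $J\ge1$, minimality of $J$ gives $1/w<3^{(L-J+1)/2}$, and $J^23^{-J/2}$ is bounded.
- For the second, $3^{(L-J)/2}\le1/w$ gives $c_J\le(J+1)3^{-J/2}\cdot3^{L/2}/w$.
- For the third, $\sum_j(j+1)3^{-j/2}$ converges.

By Steps 2 and 4, the function $\Gamma=(\Gamma_0+0.01)/1.02$ has all the stated properties. □

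### A.3 From threshold tests to the maximum

**Lemma A.3.** *Let $S$ be a set of $n\ge1$ points in the unit ball and let $0<\epsilon\le1$. There is a real function $f$ with $|f-h_S|\le\epsilon$ on the unit ball and $\|f\|_*\le\exp(C_0n^{1/4}/\epsilon)$.*

*Proof.* Put $w_j=\frac12(\frac34)^j$. Let $N$ be the least integer with $6w_N\le\epsilon$, so that $w_N>\epsilon/8$. Given $x$, run the following random search, starting from $I_0=[-1,1]$.

At stage $j<N$ the current interval is $I_j=[t-2w_j,t+2w_j]$ for some $t$. Take $\Gamma$ from Lemma A.2 with parameters $t$ and $w_j$. Toss $r_j=200(N-j)$ independent coins, each with heads probability $\Gamma(x)$. If more than a fraction $0.15$ are heads, set $I_{j+1}=[t-w_j,t+2w_j]$. Otherwise set $I_{j+1}=[t-2w_j,t+w_j]$. Let $f(x)$ be the expected midpoint of $I_N$.

Suppose $h_S(x)\in I_j$. By Lemma A.2 and Hoeffding's inequality, stage $j$ discards $h_S(x)$ with probability at most $e^{-r_j/200}=e^{-(N-j)}$. If it does, the final error is at most $4w_j$. Therefore
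$$|f(x)-h_S(x)|\le2w_N+4w_N\sum_{a\ge1}\Big(\frac4{3e}\Big)^a\le6w_N\le\epsilon.$$

The function $f$ is a sum over $2^{\sum_jr_j}$ sequences of outcomes. Each term is a number in $[-1,1]$ times a product that has $r_j$ factors of the form $\Gamma$ or $1-\Gamma$ from stage $j$. By submultiplicativity,
$$\log\|f\|_*\le\sum_{j<N}r_j\Big(\log4+\frac{Cn^{1/4}}{w_j}\Big)\le\frac{Cn^{1/4}}{w_N}\sum_{a\ge1}a\Big(\frac34\Big)^a\le\frac{C_0n^{1/4}}\epsilon.\qquad\square$$

### A.4 Proof of Theorem 3.1

**Step 1: A polynomial.** Let $n=|S|$ and $\rho=\mathrm{diam}(S)\le2$, and fix $p_0\in S$. If $\rho=0$, take $f=\langle p_0,\cdot\rangle$. Otherwise $S'=(S-p_0)/\rho$ lies in the unit ball, and $h_S=\langle p_0,\cdot\rangle+\rho h_{S'}$.

Lemma A.3 gives a function $\tilde f$ with $\|\tilde f\|_*\le e^\ell$ and $|\tilde f-h_{S'}|\le C_0n^{1/4}/\ell$. (If this error bound exceeds $1$, take $\tilde f=0$.) Set $f=\langle p_0,\cdot\rangle+\rho\tilde f$.

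In both cases $|f-h_S|\le C_0\rho n^{1/4}/\ell$, and $f$ has real symmetric coefficients with $\sum_r2^r|T_r|\le4e^\ell$. Let $K=6\ell$, and let $f_K$ be the part of $f$ of degree at most $K$. On the unit ball, $|f-f_K|\le4e^\ell2^{-6\ell}\le e^{-\ell}$.

**Step 2: Weights.** Put
$$W=e^{K/2}\sum_{r\le K}(\iota\sqrt K)^{-r}\langle T_r,H_r\rangle.$$
For a unit vector $q$, equation (3) with $z=\iota\sqrt Kq$ gives $\mathbb E[W(g)e^{\iota\sqrt K\langle g,q\rangle}]=f_K(q)$. Since $r!\le K^r$ for $r\le K$, it also gives
$$\mathbb E|W(g)|^2\le e^K\sum_r|T_r|^2\le16e^{8\ell}.$$
Let $W_S=W\cdot\mathbf 1\{|W|\le16e^{9\ell}\}$. Then $\mathbb E|W-W_S|\le\mathbb E|W|^2/(16e^{9\ell})\le e^{-\ell}$. Adding the three errors proves the theorem. □

## B Proofs of Theorems 4.1 and 4.2

*Proof of Theorem 4.1.* The gap is nonnegative because the lists are subsets of $P$. It is zero if $|P|\le s$, so assume $|P|>s$. Fix $q\in Q$, and let $S$ be the list of its bucket.

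Let $\theta_p$ be the angle between $q$ and $p$, and let $\mathrm{Ham}_p$ be the Hamming distance between their signatures. Each bit differs independently with probability $\theta_p/\pi$ [5]. So $Z_p=\mathrm{Ham}_p/k-\theta_p/\pi$ satisfies $\mathbb Ee^{\lambda|Z_p|}\le2e^{\lambda^2/(8k)}$ for $\lambda>0$, and $\mathbb E|Z_p|\le1/(2\sqrt k)$.

Let $p^\star$ attain $h_P(q)$. If $p^\star\notin S$, every $p\in S$ has $\mathrm{Ham}_p\le\mathrm{Ham}_{p^\star}$, and hence $\theta_p-\theta_{p^\star}\le\pi(|Z_p|+|Z_{p^\star}|)$. The cosine is 1-Lipschitz, so whether or not $p^\star\in S$,
$$h_P(q)-h_S(q)\le\pi(Y+|Z_{p^\star}|),\qquad\text{where }Y=\frac1s\sum_{p\in S}|Z_p|.$$
By Jensen's inequality,
$$e^{\lambda\mathbb EY}\le\frac1s\sum_{p\in P}\mathbb Ee^{\lambda|Z_p|}\le\frac{2m}se^{\lambda^2/(8k)}.$$
Optimizing $\lambda$ gives $\mathbb EY\le\sqrt{\log(2m/s)/(2k)}$. The same bound holds for $\mathbb E|Z_{p^\star}|$. Since $\pi\sqrt2<5$, averaging over $q$ finishes the proof. □

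*Proof of Theorem 4.2.* The score $\mathrm{FDE}(Q,P)$ is the average of the $N=Rd_{\rm proj}/2$ independent variables
$$X_{i,a}=\frac1{|Q|}\sum_{q\in Q}\mathrm{Re}\Big[W_{S_{i,\phi_i(q)}}(g_{i,a})\,e^{\iota\sqrt{6\ell}\langle g_{i,a},q\rangle}\Big].$$
By Theorem 3.1, $|X_{i,a}|\le16e^{9\ell}$ and
$$\Big|\mathbb EX_{i,a}-\frac{\overline{\mathrm{MaxSim}}_i(Q,P)}{|Q|}\Big|\le\frac{C_0\Delta_i(P)}\ell+2e^{-\ell}.\tag{7}$$
By Hoeffding's inequality, the average differs from its mean by more than $e^{-\ell}$ with probability at most $2\exp(-N/(512e^{20\ell}))\le\delta$. □

## C Proof of Theorem 5.1

**Step 1: A fixed pair.** Let $s=\min\{m,\lfloor\epsilon^{-4}\rfloor\}$ and $\ell=\lceil(4C_0+6)s^{1/4}/\epsilon\rceil$.

If $m\le\epsilon^{-4}$, use one bucket whose list is $P$, so that $k=0$ and the proxy is exact. Here $\kappa\ge(\log2)m^{1/4}/\epsilon$, so $\ell=O(\kappa)$.

If $m>\epsilon^{-4}$, use independent SimHash maps with $k=\lceil100\epsilon^{-2}\log(2m/s)\rceil$ and the lists of Theorem 4.1. The expected proxy error is at most $\epsilon/2$. Here $\kappa\ge(\log2)\epsilon^{-2}$ and
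$$\log(2m/s)\le\log(4\epsilon^4m)\le6\log(1+\epsilon m^{1/4}).$$
So both $k$ and $\ell$ are $O(\kappa)$.

Take $d_{\rm proj}=2$ and $R=\lceil512e^{20\ell}\log(2/\delta)\rceil$. The variables $X_{i,1}$ are independent over the joint choice of the pairs $(\phi_i,g_{i,1})$. By (7) and Hoeffding's inequality, with probability at least $1-\delta$ the total error is at most
$$\frac\epsilon2+\frac{2C_0s^{1/4}}\ell+3e^{-\ell}\le\epsilon.$$
The dimension is $2^{k+1}R\le e^{C\kappa}\log(2/\delta)$.

**Step 2: All pairs.** Take an $(\epsilon/3)$-net $\mathcal N$ of the unit sphere with at most $(7/\epsilon)^d$ points [21]. There are at most $|\mathcal N|^{m+1}$ pairs consisting of one query token in $\mathcal N$ and a document of at most $m$ tokens in $\mathcal N$. Apply Step 1 with error $\epsilon/3$ and $\delta=\frac12|\mathcal N|^{-m-1}$, and fix an outcome that succeeds on all these pairs.

Encode an arbitrary document by rounding its tokens to $\mathcal N$. Encode an arbitrary query by averaging the vectors of its rounded tokens. Rounding changes each token similarity by at most $2\epsilon/3$, so (2) holds for all $Q$ and $P$.

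Replacing $\epsilon$ by $\epsilon/3$ multiplies $\kappa$ by at most $9$. By concavity, $\kappa\ge\epsilon^{-1}\log(1+m^{1/4})$. Hence $\log(2/\delta)=O(dm\log(7/\epsilon))\le d\,e^{C\kappa}$, which gives the stated dimension. □

## D Proof of Theorem 5.2

We turn an encoding into a low-degree polynomial that approximates the largest coordinate. We then turn the polynomial into a bounded function with small Fourier support, and show that no such function exists.

Besides (3), we use four classical results.

- **Markov's inequality** [7]. A real polynomial $p$ of degree at most $r$ satisfies $\max_{[0,1]}|p'|\le2r^2\max_{[0,1]}|p|$.
- **Bernstein's growth inequality** [7]. A complex polynomial $p$ of degree at most $r$ satisfies $|p(z)|\le|z+\sqrt{z^2-1}|^r\max_{[-1,1]}|p|$, where the root is chosen so that the base is at least $1$.
- **The Paley–Wiener–Schwartz theorem** [11, Theorem 7.3.1]. If $F$ is entire on $\mathbb C^n$ and $|F(z)|\le A(1+|z|)^Ke^{\tau|\mathrm{Im}\,z|}$, then the distributional Fourier transform of $F|_{\mathbb R^n}$ is supported in $|\xi|\le\tau$.
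- **Bernstein's derivative inequality** [2]. A bounded continuous $F$ whose Fourier transform is supported in $|\xi|\le\tau$ satisfies $\sup|\partial_1F|\le\tau\sup|F|$.

We need one consequence of the growth inequality. Let $|\theta|\le a\le b/2$. The affine map from $[a,b]$ to $[-1,1]$ sends $\theta$ to a point $z$ with $|z+1|\le8a/b\le4$. Then $|z+\sqrt{z^2-1}|\le1+5\sqrt{8a/b}$, so
$$|p(\theta)|\le e^{15r\sqrt{a/b}}\max_{[a,b]}|p|.\tag{8}$$

### D.1 From encodings to polynomials

**Lemma D.1.** *Let $m\ge2$, $\epsilon\in(0,1)$ and $d\ge C\epsilon^{-2}\log m$. Let $\mathcal N$ be a finite $(\epsilon/2)$-net of the unit sphere of $\mathbb R^d$. Suppose (2) holds in dimension $D$ for all one-token queries in $\mathcal N$ and all documents of at most $m$ tokens in $\mathcal N$. Then there is a real polynomial $f$ on $\mathbb R^m$, of degree at most $K=\lceil\log_2(\sqrt D/\epsilon)\rceil$, such that*
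$$|f(x)-\max_jx_j|\le4\epsilon\qquad\text{for }|x|\le1/2.$$

*Proof.* Let $g_0,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^d$. Put
$$G=(g_1,\dots,g_m),\qquad Y_x=\sum_{j=1}^mx_jg_j,\qquad Z_x=Y_x+\sqrt{1-|x|^2}\,g_0.$$
Let $A(v)$ be the query vector of the net point closest to $v/|v|$, with ties broken in a fixed order. Let $B(G)$ be the document vector obtained by rounding $g_1,\dots,g_m$ in the same way. Define $\Phi(x)=\mathbb E\langle A(Z_x),B(G)\rangle$.

**Step 1: $\Phi$ approximates the maximum.** The cosine of the angle between $Z_x$ and $g_j$ differs from $x_j$ by at most
$$\Big|\frac{\langle Z_x,g_j\rangle}d-x_j\Big|+\max\Big\{\Big|\frac{|Z_x|^2}d-1\Big|,\ \Big|\frac{|g_j|^2}d-1\Big|\Big\}.$$
Each of these $2m+1$ deviations is an average of $d$ independent centered variables with absolutely bounded subexponential norm. By the subexponential tail bound [21] and a union bound, their expected maximum is $O(\sqrt{\log m/d}+\log m/d)$. So the expected largest error in the cosines is at most $\epsilon$. Rounding and (2) each contribute a further $\epsilon$. Thus $|\Phi(x)-\max_jx_j|\le3\epsilon$.

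**Step 2: $\Phi$ is close to a polynomial.** Choose a real orthonormal basis $e_1,\dots,e_{D'}$, with $D'\le D$, for the span of the coordinates of $A$ in Gaussian $L^2$. Write $\langle A(v),B(G)\rangle=\sum_ae_a(v)\beta_a(G)$ for almost every $v$. All encoded scores lie in $[-2,2]$, so Parseval's identity in $v$ gives $\sum_a\beta_a(G)^2\le4$. Since $Z_x$ is standard Gaussian,
$$\Phi(x)=\sum_a\mathbb E[e_a(Z_x)\beta_a(G)].$$
Integrating over $g_0$ gives
$$\mathbb E\big[e^{\langle z,Z_x\rangle-\langle z,z\rangle/2}\mid G\big]=e^{\langle z,Y_x\rangle-|x|^2\langle z,z\rangle/2}.$$
Hence $\mathbb E[H_r(Z_x)\mid G]$ is a homogeneous polynomial of degree $r$ in $x$. For $x\ne0$ it equals $|x|^rH_r(Y_x/|x|)$, and $Y_x/|x|$ is standard Gaussian.

Define $f$ by replacing each $e_a$ in the formula for $\Phi$ by its Hermite expansion up to degree $K$. Then $f$ is a polynomial of degree at most $K$. The conditional expectation of the discarded part of $e_a$ has $L^2$ norm at most $|x|^{K+1}$. By Cauchy–Schwarz,
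$$|\Phi(x)-f(x)|\le2^{-K-1}\sum_a\|\beta_a\|_{L^2}\le2^{-K}\sqrt D\le\epsilon.\qquad\square$$

### D.2 Measures with gaps in their spectra

Put $\gamma_j=2^{-2^j}$ for $j\ge0$. Then $\gamma_{j+1}=\gamma_j^2$ and $\sum_j\gamma_j<1$.

**Lemma D.2.** *There are a probability measure $\mu$ on $(-\infty,0]$, finite signed measures $\nu_0,\nu_1,\dots$ on $\mathbb R$, and an absolute constant $Z\ge1$ with the following properties.*

1. *The Fourier transform $\widehat\nu_j$ vanishes on $[-\gamma_j,\gamma_j]$.*
2. *$\sum_j\gamma_j^{-12}\|\nu_j\|_{\rm TV}\le1$.*
3. *If $0\le t_0\le t_1\le\cdots$ and $t_j\le\gamma_j^{-12}$ for all $j$, then $\lambda_t=\mu+\sum_jt_j\nu_j$ is a probability measure. Its second moment is at most $3$, and $\lambda_t(\{1\})\ge t_0/Z$.*

*Proof.* Write $N_p(\sigma)=\int(1+|y|)^pd|\sigma|(y)$. Fix a real even Schwartz function $V$ with $\widehat V=1$ on $[-1,1]$, and let $V_\gamma(y)=\gamma V(\gamma y)$. For $y>0$, define the finite difference
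$$\zeta_y=\sum_{a=0}^{28}(-1)^a\binom{28}a\delta_{(1-a)y},$$
where $\delta_v$ is the point mass at $v$. The restriction of $\zeta_y$ to $(0,\infty)$ is $\delta_y$.

**Step 1: A smoothing estimate.** For $p\in\{2,28\}$ and $0<\gamma\le1$, we claim that
$$N_p(\zeta_y*V_\gamma)\le C\gamma^{28-p}y^{28}.\tag{9}$$
If $\gamma y\le1$, then $\zeta_y*V_\gamma$ is $y^{28}$ times an average of translates of $V_\gamma^{(28)}$, by amounts of size at most $28/\gamma$. Each such translate has $N_p\le C\gamma^{28-p}$. If $\gamma y>1$, then each of the 29 translates of $V_\gamma$ that occur has $N_p\le Cy^p\le C\gamma^{28-p}y^{28}$. This proves (9).

**Step 2: Construction.** Start from $\alpha_0=\delta_1$. Given a nonnegative measure $\alpha_j$ on $(0,\infty)$, define
$$\sigma_j=\int\zeta_y\,d\alpha_j(y),\qquad e_j=\sigma_j*V_{\gamma_j},\qquad\omega_j=\sigma_j-e_j,\qquad\alpha_{j+1}=|e_j|\big|_{(0,\infty)}.$$
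Then $\widehat\omega_j=0$ on $[-\gamma_j,\gamma_j]$, and $\omega_j\ge\alpha_j-\alpha_{j+1}$ on $(0,\infty)$.

By (9) with $p=28$ and induction, $N_{28}(\alpha_j)\le C^{j+1}$. By (9) with $p=2$,
$$N_2(\alpha_{j+1})\le N_2(e_j)\le C^{j+2}\gamma_j^{26}=C^{j+2}\gamma_{j+1}^{13}.$$
Also $N_2(\sigma_j)\le CN_2(\alpha_j)$. After enlarging $C$, we get $N_2(\omega_j)\le C^{j+1}\gamma_j^{13}$ for all $j\ge0$. Since $\gamma_j$ decays doubly exponentially,
$$Z=\sum_j\gamma_j^{-12}N_2(\omega_j)<\infty.$$
The atom of $\omega_0$ at $1$ shows that $Z\ge1$. Put $\nu_j=\omega_j/Z$. Properties 1 and 2 follow.

Let $\mu$ be the restriction of $\sum_j\gamma_j^{-12}|\nu_j|$ to $(-\infty,0]$, plus the nonnegative multiple of $\delta_0$ that makes the total mass $1$. Then $N_2(\mu)\le2$.

**Step 3: Positivity.** Each $\nu_j$ has total mass $\widehat\nu_j(0)=0$. So $\lambda_t$ has total mass $1$, and $N_2(\lambda_t)\le3$. It is nonnegative on $(-\infty,0]$ by the choice of $\mu$. On $(0,\infty)$, monotonicity of $t$ gives
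$$\sum_{j\le J}t_j\omega_j\ge\sum_{j\le J}t_j(\alpha_j-\alpha_{j+1})\ge t_0\delta_1-t_J\alpha_{J+1}.$$
The last term has mass at most $C^{J+2}\gamma_J^{14}$, which tends to $0$. Hence $\lambda_t\ge(t_0/Z)\delta_1$ on $(0,\infty)$. This proves property 3. □

### D.3 A lower bound on the Fourier support

**Lemma D.3.** *Let $n\ge1$ and $\rho\ge\sqrt{300n}$. Let $F:\mathbb R^n\to[-0.01,1.01]$ be continuous, with Fourier transform supported in $|\xi|\le\tau$. Suppose that, for $|y|\le\rho$, we have $F(y)\le0.01$ when $\max_ay_a\le0$ and $F(y)\ge0.83$ when $\max_ay_a\ge1$. Then $\tau\ge cn^{1/4}$.*

*Proof.* For complex sequences $t$ with $|t_j|\le\gamma_j^{-12}$, let $\lambda_t=\mu+\sum_jt_j\nu_j$ and
$$U(t)=\int F\,d\lambda_t^{\otimes n},\qquad u(\theta)=U(\theta,\theta,\dots).$$
The function $u$ is a polynomial with real coefficients.

**Step 1: $U$ has degree at most $\tau^2/\gamma_j^2$ in $t_j$.** The coefficient of $t_j^r$ is a sum of integrals $\int F\,dM$, where $M$ is a finite product measure with $r$ factors equal to $\nu_j$. If $|\xi|<\gamma_j\sqrt r$, one of the corresponding $r$ coordinates of $\xi$ is smaller than $\gamma_j$ in absolute value. Then $\widehat M(\xi)=0$.

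Suppose $\gamma_j\sqrt r>\tau$. Choose an even Schwartz function $\Psi$ whose Fourier transform is supported in $|\xi|<\gamma_j\sqrt r$ and equals $1$ near the ball $|\xi|\le\tau$. Then $F=F*\Psi$ and $M*\Psi=0$. Therefore $\int F\,dM=\int F\cdot(M*\Psi)=0$.

**Step 2: Growth of $u$.** Consider the box in which $t_j\in[\gamma_j^{-6},\gamma_j^{-12}]$ for all $j$. Its elements are nondecreasing sequences, because $\gamma_j^{-12}=\gamma_{j+1}^{-6}$. By Lemma D.2, $|U|\le2$ on the box.

Fix a complex $\theta$ with $|\theta|\le2$. Replace $t_0,t_1,\dots$ by $\theta$ one at a time, each time taking the supremum of $|U|$ over the coordinates that remain in the box. By (8) and Step 1, replacing $t_j$ multiplies this supremum by at most
$$\exp\big(15\,\tau^2\gamma_j^{-2}\cdot\gamma_j^3\big)=e^{15\tau^2\gamma_j}.$$
By property 2 of Lemma D.2, the measures converge in total variation to $\lambda_{(\theta,\theta,\dots)}$. Hence
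$$|u(\theta)|\le2e^{15\tau^2}\qquad\text{for }|\theta|\le2.$$
By Cauchy's estimates, the Taylor polynomial $\tilde u$ of $u$ of degree $r=\lceil22\tau^2+8\rceil$ satisfies $|u-\tilde u|\le2e^{15\tau^2}2^{-r}\le0.01$ on $[0,1]$.

**Step 3: $u$ rises quickly.** Assume first that $n\ge3Z$. For $\theta\in[0,1]$, the value $u(\theta)$ is the expectation of $F(y)$ for a random vector $y$ with independent coordinates and $\mathbb E|y|^2\le3n$. So $|u(\theta)|\le1.01$ and $\Pr(|y|>\rho)\le0.01$.

At $\theta=0$ all coordinates are nonpositive, so $u(0)\le0.02$. At $\theta_1=3Z/n$, some coordinate equals $1$ with probability at least $1-e^{-3}$. Therefore
$$u(\theta_1)\ge0.83(1-e^{-3}-0.01)-0.01>0.7.$$
Markov's inequality for $\tilde u$ gives $0.66\le2r^2\cdot1.02\cdot\theta_1$. It follows that
$$22\tau^2+9\ge\sqrt{n/(10Z)}.$$
This inequality is trivial when $n<3Z$, so it holds for all $n$.

Finally, $F(1,0,\dots,0)-F(0)\ge0.82$, so the derivative inequality gives $\tau\ge1/2$. Thus $58\tau^2\ge22\tau^2+9\ge\sqrt{n/(10Z)}$. □

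### D.4 Completing the proof

Put $\eta=800\epsilon$, $\rho=1/(4\eta)$ and $m'=\min\{m,\lfloor\rho^2/300\rfloor\}$. For $\epsilon$ below an absolute constant, we have $\eta\le1/4$, $m'\ge2$, and
$$n:=m'-1\ge c\min\{m,\epsilon^{-2}\}.$$
Use the finite collection of Lemma D.1 with $m'$ in place of $m$. Let $f$ be the resulting polynomial, of degree at most $K$. For $y\in\mathbb R^n$ define
$$f_1(y)=1+\frac{f(\eta y,0)-f(\eta y,\eta)}\eta.$$
If $|y|\le\rho$, both arguments of $f$ have norm at most $1/2$. So $f_1(y)$ is within $8\epsilon/\eta=0.01$ of
$$1+\max\{0,\max_ay_a\}-\max\{1,\max_ay_a\}.$$
This expression is $\max_ay_a$ clipped to $[0,1]$.

With $\mathrm{sinc}\,v=\sin v/v$, define
$$F(y)=f_1\big(\mathrm{sinc}(|y|/\rho)\,y\big),\qquad y\in\mathbb R^n.$$
The argument of $f_1$ always has norm at most $\rho$, so $-0.01\le F\le1.01$. For $|y|\le\rho$ the scalar factor lies in $[\sin1,1]\subset[0.84,1]$. Hence $F$ satisfies the two conditions on its values in Lemma D.3.

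Since $\mathrm{sinc}$ is even and entire, $F$ extends to the entire function $f_1(\mathrm{sinc}(\omega/\rho)z)$, where $\omega^2=\sum_az_a^2$. We have
$$2(\mathrm{Im}\,\omega)^2=|\omega^2|-\mathrm{Re}(\omega^2)\le2|\mathrm{Im}\,z|^2\qquad\text{and}\qquad|\mathrm{sinc}\,v|\le e^{|\mathrm{Im}\,v|}.$$
Therefore $|F(z)|\le A(1+|z|)^Ke^{K|\mathrm{Im}\,z|/\rho}$ for some finite $A$. By the Paley–Wiener–Schwartz theorem, Lemma D.3 applies with $\tau=K/\rho$. It yields
$$\Big\lceil\log_2\frac{\sqrt D}\epsilon\Big\rceil=K\ge c\rho\,n^{1/4}\ge c\,\frac{\min\{m,\epsilon^{-2}\}^{1/4}}\epsilon.$$
For $\epsilon$ below an absolute constant, $1+\log_2(1/\epsilon)$ is at most half of the right-hand side. This proves Theorem 5.2. □
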